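# Extremal Depth for Noisy Functional Data: Integrated Limits and Sharp Grid Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremal depth (ED) ranks curves by their most outlying values. We ask what it ranks by when $n$ curves are recorded with i.i.d. errors at $p$ equally spaced points and are not smoothed, as $n,p\to\infty$. The answer depends on the tails of the error. a) For Gaussian signals with constant variance and Hölder paths, and continuous, symmetric, unbounded errors, ED is consistent at all relative rates of $n$ and $p$ if and only if the error satisfies Gnedenko's tail condition. b) For regular exponential tails, ED ranks by an integral of exponentials of the signal, exactly when $p/n\to\infty$. c) For smooth, symmetric heavy tails, it ranks by $L^2$ distance from the mean. For Student's $t_\nu$ errors this happens exactly when $p/n^{1+4/\nu}\to\infty$. d) For smooth but unbalanced heavy tails and dense enough grids, it ranks by the signed average of the signal, so the ordering is no longer center-outward. In b)–d), the signal is any continuous process whose supremum norm has all exponential moments, and we also find the random limiting ordering at and below each threshold.

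*Keywords:* data depth, extreme rank length, measurement error, extreme value theory, outlier detection

## 1 Introduction

Many notions of functional depth fall into two families. Integrated depths average a pointwise depth over the domain (Fraiman and Muniz, 2001; López-Pintado and Romo, 2009). Infimal depths take its smallest value (Mosler and Polyakova, 2012), and their consistency was studied by Gijbels and Nagy (2015). Narisetty and Nair (2016) introduced extremal depth (ED), which compares the distributions of pointwise depths lexicographically from the left. Myllymäki et al. (2017) found the same ordering independently and called it extreme rank length. ED is usually viewed as an infimal depth with a rule for breaking ties. Nagy, Mrkvička and Elías (2024) treat it in this way when they argue that functional boxplots require infimal depths.

In practice, curves are often measured with error. Narisetty and Nair (2016, Section 7) recommend smoothing them first, and Nagy and Ferraty (2019) justify that approach for integrated depths. But smoothing flattens the narrow peaks that ED is meant to find. If it is omitted on a dense grid, many curves can share the smallest pointwise depth, and the tie-breaking rule determines the ranking. In simulations with Gaussian vectors, Myllymäki and Mrkvička (2020) noticed that ED responds to outlyingness of integral type when there are many ties.

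This paper asks which errors allow ED to remain extremal, and what it measures otherwise. We show that:

- for Gaussian signals with constant variance and Hölder paths, and continuous, symmetric, unbounded errors, a single tail condition is necessary and sufficient for consistency at all relative rates of sample size and grid size;
- for errors with regular exponential or smooth heavy tails, ED on a dense enough grid ranks by an explicit integral of the signal, which can be exponential, quadratic or linear; and
- each of these integrated limits has a sharp threshold for the grid size, at and below which the ordering stays random.

The contrast between light and heavy tails goes back to Gnedenko (1943). It has analogues in models of choice and matching with many noisy alternatives (Gabaix et al., 2016; Peng and Garg, 2024). We also use the sequential description of rankings due to Luce (1959) and Plackett (1975).

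Section 2 defines ED for noisy curves and the sense in which it converges. Section 3 gives the limits. Section 4 compares them and discusses outlier detection. All proofs are in the Appendix.

## 2 Extremal Depth for Noisy Curves

### 2.1 Depth distribution

Let $X_1,X_2,\dots$ be independent copies of a random continuous function $X$ on $[0,1]$. Write $\mu(t)=EX(t)$, and let $\|\cdot\|$ be the supremum norm. We observe
$$Y_{ij}=X_i(t_j)+\epsilon_{ij},\qquad t_j=j/p,\quad i\le n,\quad j\le p .$$
The errors are i.i.d., independent of the signals, and have a continuous distribution function $F$. Put $\bar F=1-F$. All limits are taken along sequences on which both $n$ and $p$ tend to infinity.

Let $R_{ij}$ be the smaller of the ranks of $Y_{ij}$ from the top and from the bottom among $Y_{1j},\dots,Y_{nj}$. The pointwise depth of $Y_{ij}$ is $(2R_{ij}-1)/n$. The depth distribution of the curve $Y_i$ is therefore described by the counts
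$$N_i(k)=\#\{j:R_{ij}\le k\},\qquad k\ge1 .$$
We write $Y_i\prec Y_l$, and call $Y_i$ the more extreme curve, if $N_i(k)>N_l(k)$ at the first $k$ where the counts differ. We write $Y_i\preceq Y_l$ if, in addition, equality of all counts is allowed. Then
$$ED(Y_i)=\frac1n\#\{l:Y_l\preceq Y_i\}.$$

### 2.2 Limiting orderings

A *score* assigns to each continuous function $x$ a value $V(x)$ in an ordered set. We allow $V(x)$ to be random, in which case the randomization is independent for different curves. We say that **ED ranks by $V$** if
$$P(Y_1\prec\cdots\prec Y_m\mid X_1=x_1,\dots,X_m=x_m)\to P\{V(x_1)>\cdots>V(x_m)\}$$
for every $m$ and all continuous $x_1,\dots,x_m$ whose scores are almost surely distinct. Conditioning here means substituting the fixed functions $x_i$ for the first $m$ signals. The definition thus covers outliers as well as typical curves.

**Proposition 1.** *Suppose that ED ranks by $V$ and that $V(X)$ has no atoms. Put $D(v)=P\{V(X)>v\}$. Given $X_1=x$, the depth $ED(Y_1)$ converges in distribution to $D(V(x))$. If $V$ is deterministic, then $E|ED(Y_1)-D(V(X_1))|\to0$.*

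## 3 Limits of ED and Their Grid Thresholds

### 3.1 Light tails

Let $X$ be Gaussian with constant variance $\sigma^2>0$, as in the baseline model of Narisetty and Nair (2016). The smallest population pointwise depth of $x$ is a decreasing function of $\|x-\mu\|$. The law of $\|X-\mu\|$ has no atoms (Tsirelson, 1975). Hence the population ED of the noiseless curve is
$$ED(x,\mathbb P)=P\{\|X-\mu\|>\|x-\mu\|\}.$$

**Proposition 2.** *Let $X$ be Gaussian with constant positive variance, and let $X-\mu$ have Hölder paths of some fixed exponent $\beta>0$. Let $F$ be continuous and symmetric, with unbounded support. The following are equivalent.*

*(i) $\bar F(y+\eta)/\bar F(y)\to0$ as $y\to\infty$, for every $\eta>0$.*

*(ii) Along every sequence with $n,p\to\infty$, ED ranks by $\|x-\mu\|$.*

*(iii) Along every such sequence, $E|ED(Y_1)-ED(X_1,\mathbb P)|\to0$.*

Condition (i) is Gnedenko's criterion for the maximum of the errors to concentrate around a sequence of constants. It holds whenever $F$ has a density with $-f'/f\to\infty$. The noise need not be small.

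### 3.2 Exponential tails

From now on the signal need not be Gaussian. Let $f$ be the error density. Write $f_\pm(y)=f(\pm y)$ and $\bar F_\pm(y)=P(\pm\epsilon>y)$.

**Condition 1.** $E\exp(a\|X\|)<\infty$ for every $a>0$.

**Condition 2.** The density is positive and $\log f$ is Lipschitz. For large $y$ the functions $f_\pm$ are differentiable, and $-f_\pm'(y)/f_\pm(y)\to\lambda_\pm\in[0,\infty)$ as $y\to\infty$.

Continuous Gaussian processes satisfy Condition 1. Laplace and logistic errors satisfy Condition 2 with $\lambda_\pm>0$, and Student errors satisfy it with $\lambda_\pm=0$. Define
$$A(x)=\int_0^1\left\{\frac{e^{\lambda_+x(t)}}{Ee^{\lambda_+X(t)}}+\frac{e^{-\lambda_-x(t)}}{Ee^{-\lambda_-X(t)}}\right\}dt .\tag{1}$$

**Proposition 3.** *Assume Conditions 1 and 2, and let $p/n\to\gamma\in[0,\infty]$.*

*(a) If $\gamma=\infty$, ED ranks by $A(x)$.*

*(b) If $0<\gamma<\infty$, ED ranks by an infinite sequence of independent Poisson variables with mean $\gamma A(x)$, ordered lexicographically.*

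*(c) If $\gamma=0$, ED ranks by $A(x)/\zeta$, where $\zeta$ is standard exponential. In particular, $Y_1\prec Y_2$ has limiting conditional probability $A(x_1)/\{A(x_1)+A(x_2)\}$.*

In case (a), the proof shows that each fixed curve attains rank one somewhere with probability tending to one. The infimal depth then cannot separate any two fixed curves, and the whole limit comes from the tie-breaking rule.

### 3.3 Heavy tails

If $\lambda_+=\lambda_-=0$, then $A\equiv2$ and Proposition 3(a) says nothing. The signal enters at a smaller order, which we identify under a condition of von Mises type.

**Condition 3.** Condition 2 holds with $\lambda_\pm=0$. For large $y$, the functions $f_\pm$ are twice continuously differentiable with $f_\pm'<0$, and
$$\frac{\bar F_\pm(y)f_\pm''(y)}{f_\pm(y)|f_\pm'(y)|}\to\rho_\pm\in(0,\infty).$$

Student's $t_\nu$ has $\rho_\pm=1+2/\nu$. Densities proportional to $\exp\{-(1+y^2)^{\beta/2}\}$ with $0<\beta<1$ have $\rho_\pm=1$. Define $a_n^\pm$ by $\bar F_\pm(a_n^\pm)=1/n$, and put
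$$b_n^\pm=\Gamma\{(3+\rho_\pm)/2\}\,f_\pm(a_n^\pm).$$
We consider two cases.

**Symmetric tails.** The density $f$ is even. Put
$$S(x)=\int_0^1\{x(t)-\mu(t)\}^2dt,\qquad b_n=\Gamma(1+\rho_+)\,|f'(a_n^+)| .$$

**Unbalanced tails.** The ratio $b_n^-/b_n^+$ tends to some $\kappa\in[0,1)$. Put
$$S(x)=\int_0^1x(t)\,dt,\qquad b_n=(1-\kappa)\,b_n^+ .$$
The opposite imbalance follows by changing the sign of the data.

**Proposition 4.** *Assume Conditions 1 and 3, with symmetric or unbalanced tails. Let $b_n\sqrt{np/2}\to d\in[0,\infty]$. If $d=\infty$, ED ranks by $S(x)$. If $d<\infty$, it ranks by $d\,S(x)+\xi$, where $\xi$ is standard normal.*

Raising a curve makes it the maximum more often and the minimum less often. For symmetric errors these two effects cancel to first order, and a quadratic term remains. For unbalanced errors they do not cancel. When $d=\infty$, curves with lower averages are then ranked as deeper, however far below the center they lie.

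## 4 Comparison of the Limits

### 4.1 Gaussian signals

**Corollary 1.** *Let $X$ be as in Proposition 2, and let $n,p\to\infty$. In each row below, ED ranks by the stated score if and only if the grid condition holds. When the condition fails, ED ranks by no nonconstant deterministic score.*

| Error distribution | Score | Grid condition |
|---|---|---|
| Normal | $\sup_t\lvert x-\mu\rvert$ | none |
| Laplace or logistic, scale $1/\lambda$ | $\int\cosh\{\lambda(x-\mu)\}$ | $p/n\to\infty$ |
| $f\propto\exp\{-(1+y^2)^{\beta/2}\}$, $0<\beta<1$ | $\int(x-\mu)^2$ | $p/\{n(\log n)^{4(1-\beta)/\beta}\}\to\infty$ |
| Student $t_\nu$ | $\int(x-\mu)^2$ | $p/n^{1+4/\nu}\to\infty$ |
| Two-piece $t_\nu$, smaller scale on the right | $\int x$ | $p/n^{1+2/\nu}\to\infty$ |

In the last row, $f(y)$ is proportional to the $t_\nu$ density at $y/s_+$ for $y\ge0$ and at $y/s_-$ for $y<0$. Any scales $s_+<s_-$ are allowed, however close.

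The symmetric limits belong to one family. The ordering by $\int\cosh\{\lambda(x-\mu)\}$ approaches the supremum ordering as $\lambda\to\infty$ and the $L^2$ ordering as $\lambda\to0$. In the last four rows, the required grid grows with $n$, so collecting more curves can destroy the ranking. With Cauchy errors, $p$ must grow faster than $n^5$.

### 4.2 Outlier detection

Add to a fixed curve a continuous peak of height $H\ge1$, supported on an interval of length $\ell$. Proposition 1 gives the limiting depth of the result. For the first four rows of the table, the scores have no atoms under $X$, as checked in the Appendix.

With normal errors, this depth tends to zero as $H\to\infty$, for every $\ell$. With Laplace errors and $p/n\to\infty$, the peak changes the score by only $O(\ell e^{\lambda H})$. With Student errors above the threshold, it changes the score by $O(\ell H^2)$. In the last two cases, a peak of any height has almost no effect if it is narrow enough. ED has acquired the averaging behavior that it was designed to avoid.

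With Student errors and $p=o(n^{1+4/\nu})$, Proposition 4 applies with $d=0$. The limiting depth of *every* fixed curve is then uniform on $(0,1)$. An outlier of any fixed size is trimmed at level $\alpha$ with limiting probability $\alpha$, just like a typical curve.

## 5 Concluding Remarks

For the errors with exponential or heavy tails studied here, smoothing cannot be omitted if ED is to retain its extremal character. Refining the grid only leads to an integrated ordering.

Our results are limits without rates, and they assume independent errors. Proposition 2 is restricted to Gaussian signals with constant variance. We have not treated errors with one light and one heavy tail, or asymmetric heavy tails with $b_n^-/b_n^+\to1$.

## Appendix

Positive constants $c$ and $C$ may change from line to line. They may depend on the fixed functions $x_1,\dots,x_m$, but not on $n$, $p$, $j$ or $k$. Given the signals, the columns $(Y_{1j},\dots,Y_{nj})$ are independent.

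### Proof of Proposition 1

By exchangeability of curves $2,\dots,n$, the $r$th conditional moment of $ED(Y_1)$ is
$$P(Y_l\preceq Y_1\text{ for }l=2,\dots,r+1\mid X_1=x)+O(1/n).$$
The scores of $x,X_2,\dots,X_{r+1}$ are almost surely distinct. The limiting probabilities of the strict orderings therefore sum to one, and ties are negligible. By dominated convergence, the moment tends to $E\,D(V(x))^r$. This proves the first claim. If $V$ is deterministic, the convergence is in probability for each $x$, and dominated convergence gives the second. ∎

### Proof of Proposition 2

Subtracting $\mu$ and rescaling all observations does not affect the ranks or condition (i). We therefore take $\mu=0$ and $\sigma=1$. Define $z_1>\dots>z_{n-1}$ by $\Phi(z_k)=1-k/n$, where $\Phi$ is the standard normal distribution function.

**Lemma 1.** *Fix all signals and write $e_i(k)=EN_i(k)$. Suppose that $M\ge1$, that $e_1(k_0)\ge M$, and that $e_2(k)\le e_1(k)/M^2$ for all $k\le k_0$. Then $P(Y_1\prec Y_2)\ge1-7/M$.*

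*Proof.* Let $k$ be the first index with $e_1(k)\ge M$, and put $N_2(0)=0$. Since $N_1(k)$ is a sum of independent indicators, its variance is at most its mean. The inequalities of Markov and Chebyshev give
$$P\{N_2(k-1)>0\}\le\frac1M,\qquad P\{N_1(k)\le e_1(k)/2\}\le\frac4M,\qquad P\{N_2(k)\ge e_1(k)/2\}\le\frac2{M^2}.$$
Outside these events, $N_2$ vanishes before $k$ and $N_1(k)>N_2(k)$. Hence $Y_1\prec Y_2$. ∎

**Lemma 2.** *Fix $X_i=x_i$ for $i\le m$. For one such $i$, let $X_{(k)}(t)$ be the $k$th largest of the values $X_l(t)$, $l\ne i$. Then $\sup_t\max_k|X_{(k)}(t)-z_k|\to0$ in probability.*

*Proof.* Suppose first that all $n-1$ curves are random. Fix $t$, $\delta\in(0,1)$ and $k\le n/2$. On $[z_k-1,z_k+1]$, the normal hazard rate is at least $c(1+z_k)$. The expected number of values above $z_k+\delta$ is thus at most $ke^{-c\delta(1+z_k)}$. The expected number above $z_k-\delta$ is at least $(1-1/n)ke^{c\delta(1+z_k)}$. For large $n$, Chernoff's bounds give
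$$P\{|X_{(k)}(t)-z_k|>\delta\}\le2\exp\{-c_\delta k(1+z_k)\}.$$
For $k\le\sqrt n$ we have $z_k\ge c\sqrt{\log n}$. The sum of these bounds is therefore $O(\exp\{-c_\delta'\sqrt{\log n}\})$. Indices $k>n/2$ are handled by symmetry.

Take a union bound over a net in $[0,1]$ of mesh $(\log n)^{-2/\beta}$. By Fernique's theorem, the Hölder seminorm of $X$ has Gaussian tails. With probability tending to one, all $n-1$ seminorms are at most $\log n$. Each curve, and hence each order statistic, then varies by at most $1/\log n$ between neighboring points of the net.

Finally, replacing at most $m$ curves by fixed bounded functions moves each order statistic by at most $m$ places. With probability tending to one, the new values are never among the $m$ largest or smallest. Since $\max_k(z_k-z_{k+1})\to0$, the conclusion is unchanged. ∎

Let $T_k$ be the $k$th largest of $z_l+\epsilon_l$, $l\le n-1$, and put $\pi(u,k)=E\bar F(T_k-u)$. This is the probability that an independent observation $u+\epsilon$ has rank at most $k$ from the top.

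**Lemma 3.** *Assume (i), and fix $u\in\mathbb R$, $\eta>0$ and $M\ge1$. There is $\theta>0$ such that, for large $n$,*
$$\pi(u,k)\le\pi(u+\eta,k)/M\qquad\text{for all }k\le\theta n .$$
*Moreover, $\liminf_n\pi(u,\lfloor\theta n\rfloor)>0$.*

*Proof.* By (i), choose $y_0$ so that $\bar F(y-u)\le\bar F(y-u-\eta)/(2M)$ for $y>y_0$. Then
$$\pi(u,k)\le P(T_k\le y_0)+\pi(u+\eta,k)/(2M).\tag{2}$$
Put $q=\bar F(y_0)>0$ and $\theta=q/16$. Let $U$ count the indices with $z_l>1$ and $z_l+\epsilon_l>y_0$. For large $n$, at least $(n-1)/4$ of the $z_l$ lie in $[0,1]$, and each of these observations exceeds $y_0$ with probability at least $q$. For $k\le\theta n$, independence and Chernoff's bound give
$$P(T_k\le y_0)\le P(U<k)\,e^{-q(n-1)/32}.$$
Choose $y_1\ge y_0$ with $F(y_1-1)\ge e^{-q/64}$. If $U<k$ and no observation with $z_l\le1$ exceeds $y_1$, then $T_k\le y_1$. Hence
$$\pi(u+\eta,k)\ge\bar F(y_1-u-\eta)\,P(T_k\le y_1)\ge\bar F(y_1-u-\eta)\,P(U<k)\,e^{-q(n-1)/64}.$$
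The first term in (2) is therefore at most $Ce^{-cn}\pi(u+\eta,k)$. This proves the inequality.

For a large fixed $y$, the expected number of observations above $y$ is at most $\theta n/4$. Markov's inequality gives $P(T_{\lfloor\theta n\rfloor}\le y)\ge1/2$. Thus $\pi(u,\lfloor\theta n\rfloor)\ge\bar F(y-u)/2$. ∎

**(i) implies (ii).** It suffices to compare two of the $m$ fixed curves. Let $\|x_1\|>\|x_2\|=b$. Choose $\eta>0$ and an interval of length $\ell>0$ on which $|x_1|\ge b+3\eta$.

Condition on signals for which the errors in Lemma 2 are at most $\eta$, for $i=1,2$. This event has probability tending to one. Both $F$ and the list $(z_k)$ are symmetric, so coupling the measurement errors gives
$$\pi(|x_i(t_j)|-\eta,k)\le P(R_{ij}\le k)\le2\pi(|x_i(t_j)|+\eta,k).$$
For large $p$, it follows that
$$e_1(k)\ge(\ell p/2)\,\pi(b+2\eta,k),\qquad e_2(k)\le2p\,\pi(b+\eta,k).$$
Apply Lemma 3 with $u=b+\eta$ and with $4M^2/\ell$ in place of $M$. Then $e_2(k)\le e_1(k)/M^2$ for $k\le\theta n$, and $e_1(\lfloor\theta n\rfloor)\to\infty$. Lemma 1 gives $\liminf P(Y_1\prec Y_2)\ge1-7/M$, and $M$ is arbitrary.

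**(ii) implies (iii).** This follows from Proposition 1.

**(iii) implies (i).** The relation $Y_1\prec Y_2$ forces $ED(Y_1)<ED(Y_2)$. Hence (iii) implies
$$P(Y_1\prec Y_2,\ \|X_1\|<\|X_2\|)\to0 .\tag{3}$$
Suppose that (i) fails. Then there are $\eta,c>0$ and $y_r\to\infty$ with $\bar F(y_r+\eta)\ge c\bar F(y_r)$. Put $p_r=\lceil1/\bar F(y_r)\rceil$, and consider the event
$$\mathcal E_r=\Big\{\|X_1\|<\|X_2\|<\eta/2,\quad\max_{j\le p_r}\epsilon_{1j}>y_r+\eta,\quad\max_{j\le p_r}|\epsilon_{2j}|\le y_r\Big\}.$$
A centered Gaussian law charges every ball about the origin, and $\|X\|$ has no atoms. The first requirement thus has positive probability. The other two are independent of it, and their joint probability has lower limit at least $(1-e^{-c})e^{-2}$.

On $\mathcal E_r$ we have $\max_j|Y_{1j}|>\max_j|Y_{2j}|$. For fixed $p_r$ and $n\to\infty$, the ratio $R_{ij}/n$ converges almost surely to $\bar G(|Y_{ij}|)$. Here $\bar G$ is the strictly decreasing survival function of $X(0)+\epsilon$. So $Y_1\prec Y_2$ eventually holds on $\mathcal E_r$. Choosing $n_r\to\infty$ fast enough contradicts (3). ∎

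### Proof of Proposition 3

Under Condition 1, the following hold for almost every sequence of signals:

- $n^{-1}\sum_{l\le n}e^{a\|X_l\|}$ is bounded in $n$ for every $a$;
- $\max_{l\le n}\|X_l\|=o(\log n)$; and
- the sample means of $X_l$ and of $e^{\pm\lambda_\pm X_l}$ converge uniformly to their expectations.

These follow from the strong law in $C[0,1]$ and the Borel–Cantelli lemma. They are unaffected by substituting $x_1,\dots,x_m$. In this proof and the next, we condition on such a sequence, and constants may depend on it. Dominated convergence removes the conditioning at the end.

Let $\alpha_i(t)$ be the integrand in (1) for $x=x_i$, and write $A_i=A(x_i)$.

**Lemma 4.** *Let $k_n=o(n)$. Uniformly in $j$ and $k\le k_n$, for distinct $i,i'\le m$,*
$$nP(R_{ij}=k)=\alpha_i(t_j)+o(1),\qquad P(R_{ij}\le k,\ R_{i'j}\le k)\le Ck^2/n^2 .$$

*Proof.* Fix a column and write $u_l=X_l(t_j)$. Choose $B$ so that $\mathcal B=\{l\le n:\|X_l\|\le B\}$ contains $1,\dots,m$ and has at least $n/2$ elements for large $n$.

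Let $L$ be the Lipschitz constant of $\log f$, and put $h=f/F$. Since $F(y)=\int_0^\infty f(y-s)\,ds\ge f(y)/L$, the function $\log h$ is $2L$-Lipschitz. Also, $h(y-u)/h(y)\to e^{\lambda_+u}$ as $y\to\infty$, locally uniformly in $u$.

Let $I_k$ and $M_k$ be the index and value of the $k$th largest observation, and put $J=\{I_1,\dots,I_{k-1}\}$. The joint density of $(I_r,M_r)_{r\le k}$, on $y_1>\dots>y_k$, is
$$\prod_{r<k}f(y_r-u_{i_r})\cdot h(y_k-u_{i_k})\prod_{l\notin\{i_1,\dots,i_{k-1}\}}F(y_k-u_l).$$
Consequently,
$$nP(I_k=i)=E\left[\mathbf 1\{i\notin J\}\,\frac{h(M_k-u_i)/h(M_k)}{n^{-1}\sum_{l\notin J}h(M_k-u_l)/h(M_k)}\right].\tag{4}$$
The indices in $\mathcal B\setminus J$ keep the denominator bounded away from zero. The fraction is therefore bounded, and summing (4) over earlier ranks gives $P(i\in J)\le Ck/n\to0$.

Next, $M_k\to\infty$ in probability, uniformly in $j$ and $k\le k_n$. Indeed, each observation indexed by $\mathcal B$ exceeds a fixed $y$ with probability at least $\bar F(y+B)>0$. The terms in the denominator are bounded by $e^{2L\|X_l\|}$, and the averages of their squares are bounded. We may thus restore the $o(n)$ omitted terms, truncate, and pass to the limit. The denominator is $Ee^{\lambda_+X(t_j)}+o_P(1)$, and the numerator is $e^{\lambda_+u_i}+o_P(1)$. Bounded convergence in (4), and the same argument for ranks from the bottom, prove the first claim.

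For the second, take distinct $l,l'\in\mathcal B$. Some permutation sends $(i,i')$ to $(l,l')$ and moves at most four indices, all in $\mathcal B$. It changes the density of the column by a factor of at most $e^{8BL}$. Hence
$$P(R_{ij}\le k,\ R_{i'j}\le k)\le e^{8BL}\,P(R_{lj}\le k,\ R_{l'j}\le k).$$
Average over $(l,l')$. At most $2k$ observations have $R_{lj}\le k$, so the result follows. ∎

If $\gamma=\infty$, Lemma 4 shows that $N_i(1)$ has mean $(p/n)(A_i+o(1))$ and variance $O(p/n)$. Therefore $(n/p)N_i(1)\to A_i$ in probability, which proves (a).

Let $\gamma<\infty$. Fix $M$ and put $K=\lceil Mn/p\rceil$. Then $K=o(n)$, the quantity $Kp/n$ is bounded, and $pK^2/n^2\to0$. Consider the array
$$\Delta_{ik}=\#\{j:R_{ij}=k\},\qquad i\le m,\quad k\le K.$$
ED orders its rows lexicographically, provided that they are distinct.

Each column of data contributes to this array with probability $O(K/n)$. It contributes to two or more entries with probability $O(K^2/n^2)$, and such contributions may be discarded at a total cost of $o(1)$. We now use Le Cam's (1960) coupling: a Bernoulli variable with mean $q$ differs from a Poisson variable with mean $q$ with probability at most $q^2$. Attach to each contribution its location in the array and sum over the independent columns. The array is then within total variation distance $O(pK^2/n^2)$ of an array of independent Poisson variables.

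By Lemma 4, their means differ from $(p/n)A_i$ by amounts whose sum over all entries is $o(1)$. We may therefore take the $\Delta_{ik}$ to be independent Poisson variables with means $(p/n)A_i$. Two such rows agree in their first $K$ entries with probability at most $(1-cp/n)^K\le e^{-cM}$, where $c$ does not depend on $M$.

If $\gamma>0$, letting $n,p\to\infty$ and then $M\to\infty$ gives (b). If $\gamma=0$, multiply the position of the first nonzero entry in each row by $p/n$. These variables converge to independent exponentials with rates $A_i$. Their limits are distinct and determine the ordering, which gives (c). ∎

### Proof of Proposition 4

**Lemma 5.** *Put $\pi_{ij}=P(R_{ij}=1)$, and let $s_i(t)$ be the integrand of $S(x_i)$. Uniformly in $j$, for $i,i'\le m$,*
$$\pi_{ij}-\pi_{i'j}=b_n\{s_i(t_j)-s_{i'}(t_j)+o(1)\}.$$

*Proof.* We work with the right tail and omit the sign from $\rho_+$ and $a_n^+$.

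*Step 1: regularity of the tail.* Since $f'/f\to0$, we have $f/\bar F\to0$. Condition 3 then gives $f''/f'\to0$. So the logarithmic derivatives of $\bar F$, $f$ and $|f'|$ all tend to zero.

Eventually $f''>0$, so $|f'|$ decreases and
$$f(y)^2=2\int_y^\infty f|f'|\le2\bar F(y)|f'(y)| .$$
Condition 3 also gives $f|f'|=o(f'')$. For $h=f/F$, it follows that
$$h'=\frac{f'}F-\frac{f^2}{F^2}\sim f',\qquad h''=\frac{f''}F-\frac{3ff'}{F^2}+\frac{2f^3}{F^3}\sim f''\sim\frac{\rho f|f'|}{\bar F}.\tag{5}$$

Put $\varphi(w)=|f'(\bar F^{-1}(w))|$ for small $w>0$. Condition 3 says that $w\varphi'(w)/\varphi(w)\to\rho$ as $w\downarrow0$. Thus $\varphi$ is regularly varying with index $\rho$. The function $f(\bar F^{-1}(w))=\{2\int_0^w\varphi\}^{1/2}$ is regularly varying with index $(1+\rho)/2$.

Karamata's theorem (Bingham, Goldie and Teugels, 1987, Section 1.7) states the following. If $g$ is increasing and regularly varying at zero with index $r>0$, then $\int_0^{w_0}e^{-zw}dg(w)\sim\Gamma(1+r)g(1/z)$ as $z\to\infty$.

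Put $v(y)=n\bar F(y)$, and define $y_n$ by $v(y_n)=\sqrt n$. Substituting $w=\bar F(y)$ gives, for each fixed $\tau>0$,
$$\int_{y_n}^\infty f''e^{-\tau v}\,dy\sim\Gamma(1+\rho)\,\tau^{-\rho}|f'(a_n)|,\qquad\int_{y_n}^\infty|f'|e^{-\tau v}\,dy\sim\tau^{-(1+\rho)/2}\,b_n^+.\tag{6}$$
The truncation at $y_n$ costs only $O(e^{-\tau\sqrt n})$, whereas the right-hand sides are regularly varying in $n$.

*Step 2: reduction to $y\ge y_n$.* Fix a column and center it. That is, let $u_l$ be $X_l(t_j)$ minus the mean of the $n$ signals at $t_j$. The ranks are unchanged, $\sum_lu_l=0$, and $u_i=x_i(t_j)-\mu(t_j)+o(1)$ for $i\le m$. The probability that curve $i$ is the maximum equals
$$\int h(y-u_i)\,G_+(y)\,dy,\qquad\text{where}\quad G_\pm(y)=\prod_{l\le n}F(y\mp u_l).\tag{7}$$

Since $-\log\bar F(y)=o(y)$, we have $y_n/\log n\to\infty$. Also $\max_l|u_l|=o(\log n)$. By Step 1 there are $\delta_n\to0$ such that, for $y\ge y_n$ and $|s|\le\max_l|u_l|$, each of the ratios
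$$\frac{\bar F(y+s)}{\bar F(y)},\qquad\frac{h'(y+s)}{f'(y)},\qquad\frac{h''(y+s)}{f''(y)}\tag{8}$$
lies between $e^{-\delta_n(1+|s|)}$ and $e^{\delta_n(1+|s|)}$. The bounds on empirical exponential moments now give, uniformly in $j$ and $y\ge y_n$,
$$G_\pm(y)=\exp\{-(1+o(1))v(y)\}.\tag{9}$$
The integrand in (7) is at most $G_+'(y)$. The range $y<y_n$ therefore contributes at most $G_+(y_n)\le e^{-\sqrt n/2}$, which is negligible.

*Step 3: unbalanced tails.* For $y\ge y_n$, (8) gives
$$h(y-u_i)-h(y-u_{i'})=(u_i-u_{i'}+o(1))\,|f'(y)| .$$
By (6), (7) and (9), the probabilities of being the maximum differ by $(u_i-u_{i'}+o(1))b_n^+$. Apply the same argument to the negatives of the data. The probabilities of being the minimum differ by $-(u_i-u_{i'}+o(1))b_n^-$. Adding the two differences proves the lemma in this case.

*Step 4: symmetric tails.* The probability that curve $i$ is the minimum is now $\int h(y+u_i)G_-(y)\,dy$. Put $W_\pm(y)=h(y\mp u_i)-h(y\mp u_{i'})$. Up to the negligible terms of Step 2,
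$$\pi_{ij}-\pi_{i'j}=\int_{y_n}^\infty(W_++W_-)\,G_+\,dy+\int_{y_n}^\infty W_-\,(G_--G_+)\,dy.\tag{10}$$
Taylor's formula and (8) give $W_++W_-=(u_i^2-u_{i'}^2+o(1))f''(y)$. By (6) and (9), the first integral is $(u_i^2-u_{i'}^2+o(1))b_n$.

For the second integral, note that
$$\log G_-(y)-\log G_+(y)=\sum_l\int_{-u_l}^{u_l}h(y+s)\,ds .$$
Expand $h(y+s)$ about $y$. The constant terms cancel because $\sum_lu_l=0$, and the linear terms integrate to zero. By (8), the remainder is at most
$$Cf''(y)\sum_l|u_l|^3e^{\delta_n(1+|u_l|)}\le Cnf''(y).$$
Hence $|G_--G_+|\le Cnf''e^{-v/2}$. Moreover $|W_-|\le C|f'|$, and $n|f'|=o(1)\,v$ because $f'/\bar F\to0$. The second integral in (10) is thus at most
$$o(1)\int_{y_n}^\infty f''\,v\,e^{-v/2}\,dy\le o(1)\int_{y_n}^\infty f''e^{-v/4}\,dy=o(b_n).$$
This proves the lemma. ∎

Suppose first that $p/n\to\infty$. By Lemma 4 with $\lambda_\pm=0$, each $N_i(1)$ has variance $(2+o(1))p/n$, and their covariances are $O(p/n^2)$. They are sums of bounded contributions from independent columns. By the Lindeberg theorem, the variables
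$$\frac{N_i(1)-EN_i(1)}{\sqrt{2p/n}},\qquad i\le m,$$
converge jointly to independent standard normals. Lemma 5 gives
$$\frac{EN_i(1)-EN_{i'}(1)}{\sqrt{2p/n}}=b_n\sqrt{np/2}\,\{S(x_i)-S(x_{i'})+o(1)\}.$$
These two facts show that, with probability tending to one, the counts $N_i(1)$ are distinct and decide the ordering. Its limit is the one stated.

Since $f/\bar F\to0$ and $f'/\bar F\to0$, we have $nb_n\to0$. So $d>0$ forces $p/n\to\infty$. If $d=0$, pass to subsequences on which $p/n$ converges in $[0,\infty]$. An infinite limit has just been treated. For a finite limit, Proposition 3 applies with $A\equiv2$ and makes all orderings equally likely, as required. ∎

### Proof of Corollary 1

The first row follows from Proposition 2. In the second, (1) equals $2e^{-\lambda^2\sigma^2/2}\int\cosh\{\lambda(x-\mu)\}$, and Proposition 3 applies.

In the third row, $a_n^+\sim(\log n)^{1/\beta}$, so $b_n\asymp n^{-1}(\log n)^{-2(1-\beta)/\beta}$. In the fourth, $a_n^+\asymp n^{1/\nu}$, so $b_n\asymp n^{-1-2/\nu}$. In the fifth, $\kappa=(s_+/s_-)^{1+1/\nu}<1$ and $b_n\asymp n^{-1-1/\nu}$. In each of these rows, the grid condition is equivalent to $npb_n^2\to\infty$, and Proposition 4 applies.

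If a grid condition fails, then $\gamma$ or $d$ is finite along a subsequence. The limiting probability of $Y_1\prec Y_2$ then lies strictly between zero and one for every pair $x_1,x_2$. This rules out every nonconstant deterministic score.

Finally, we check the absence of atoms used in Section 4.2. The supremum was treated in Section 3.1. Write $X=\xi g+X'$, where $\xi=(X(0)-\mu(0))/\sigma$, the continuous function $g$ is nonzero and deterministic, and $X'$ is independent of $\xi$. Given $X'$, the hyperbolic cosine and quadratic scores are strictly convex in $\xi$. Each takes any given value at no more than two points, so neither has atoms. ∎
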